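# THE PRICE OF UNKNOWN LIPSCHITZ CONSTANTS IN ASYNCHRONOUS BUNDLE METHODS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the minimization, over a compact convex set, of a sum of nonsmooth convex functions whose exact oracles answer in an arbitrary order. The asynchronous level bundle methods of Iutzeler, Malick and de Oliveira obtain upper bounds either from known Lipschitz constants or by coordinating the oracles. We determine how much waiting it takes to replace that knowledge. After $K$ asynchronous answers, a deterministic method that does not know the constants is granted $k$ rounds in which every oracle answers. Its error is compared with the worst-case gap, on the same schedule, of the level method that knows them. In the worst case over schedules, dimensions and numbers of oracles, the best ratio is $K^{1/(2J)}$, up to a factor depending on $k$ and a factor $O(\log^3K)$. Here $J=2^k$ if all oracles receive the same point in a round, and $J=1,2,5,20,230,\dots$ for $k=0,1,2,3,4,\dots$ otherwise. A polylogarithmic ratio thus takes $\Theta(\log\log K)$ coordinated rounds, but only $\log_2\log_2\log_2K+O(1)$ general ones.

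## 1. Introduction: context, related work and contributions

**1.1. Upper bounds in asynchronous bundle methods.** We consider the problem

$$f_\star:=\min_{x\in X}f(x),\qquad f:=\sum_{i=1}^m f^i,\tag{1}$$

where $X\subset\mathbb R^n$ is compact and convex, and each convex function $f^i:\mathbb R^n\to\mathbb R$ is known through its own oracle. A master receives answers one at a time and immediately gives a new point to the oracle that answered.

Late linearizations remain valid, so lower bounds on $f_\star$ are easy to maintain. Upper bounds are harder, since the oracles evaluate different points. Iutzeler, Malick and de Oliveira [6] give two remedies. Their Algorithm 2, called **AU**, extrapolates old values using known Lipschitz bounds. Their Algorithm 3, called **AC**, needs no such bounds and occasionally has all oracles evaluate one point. Both are proved to converge under arbitrary finite delays.

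**1.2. Knowledge versus waiting.** A coordination is complete only when the slowest oracle has answered, and the Lipschitz bounds available in practice are crude [6, Section 6]. One would therefore like the accuracy of AU with no bounds and almost no waiting. The question of this paper is how many times a method must wait for all the oracles to achieve this.

**1.3. Related work.** Synchronous level methods attain the optimal rate without knowing a Lipschitz constant [9, 7, 8]. The upper estimates of AU originate in [14]. Fischer [5] proves convergence of an asynchronous proximal bundle method that learns the necessary information while running, and [3] treats smooth components. Lower bounds for parallel and asynchronous optimization appear in [15, 12, 11], for problem classes with given parameters. To our knowledge, none of these works bounds the waiting needed to make up for unknown constants.

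Our criterion is modelled on the price of adaptivity of Carmon and Hinder [2]. Their lower bounds concern stochastic oracles. One hides a large Lipschitz constant in a rare sample, and another uses a noisy binary search over scales. Here the oracles are exact and the obstruction comes from the schedule.

We also borrow several techniques. Hidden coordinates go back to [10]. Copies of a bundle method at geometric scales are used in [4]. Our merging of dyadic blocks follows the pattern of [1]. The square-root shrinking of a candidate list in each round is analogous to Valiant's parallel maximum finding [13].

**1.4. Contributions, organization.** Section 2 identifies the worst-case gap of AU on each schedule, up to constants depending on its level parameter. We define the *price* $P_k(K)$ as the best ratio to this quantity that a deterministic method without Lipschitz bounds can guarantee after $K$ answers and $k$ final rounds. Put

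$$J_0=1,\qquad J_{k+1}=J_k(J_k+3)/2,$$

and let $J=J_k$ for general rounds and $J=2^k$ for coordinated rounds. Sections 3 and 4 prove that, for all $K\ge2$ and $k\ge0$,

$$2^{-19\cdot2^k}K^{1/(2J)}-1\ \le\ P_k(K)\ \le\ 99\cdot2^k\big(\lceil\log_2K\rceil+2\big)^3K^{1/(2J)}.\tag{2}$$

The exponents of $K$ are therefore exactly the following.

| rounds $k$ | 0 | 1 | 2 | 3 | 4 |
|---|---|---|---|---|---|
| coordinated | 1/2 | 1/4 | 1/8 | 1/16 | 1/32 |
| general | 1/2 | 1/4 | 1/10 | 1/40 | 1/460 |

No fixed amount of waiting replaces the Lipschitz bounds. Moreover, sending a common point is not the best use of a wait. Section 5 deduces the number of rounds needed for a polylogarithmic price.

The lower bound uses $2J$ oracles, long stalls, and a dimension proportional to $K$ for fixed $k$. It holds even if the schedule is known. The upper bound holds for every schedule, without knowing it, and comes with a certificate. It is relative to AU, which we do not claim to be the best method using Lipschitz bounds.

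## 2. Asynchronous level methods: recalls and worst-case gap

**2.1. Setting.** Let $D>0$ be the Euclidean diameter of $X$, and let $x_0\in X$. At a point of $X$, oracle $i$ returns the value and a subgradient of $f^i$. A nonzero vector $\Lambda$ is a vector of *Lipschitz bounds* if all subgradients of $f^i$ at points of $X$ have norm at most $\Lambda^i$. We write $L=\sum_i\Lambda^i$.

Let $\check f^i$ be the maximum of the linearizations received from oracle $i$, and $\check f=\sum_i\check f^i$. If oracle $i$ has evaluated $z$, then

$$0\le f^i(x)-\check f^i(x)\le2\Lambda^i\|x-z\|\qquad(x\in X).\tag{3}$$

A *schedule* is a sequence $\sigma=(i_1,\dots,i_K)$ of oracles, with $K\ge2$. A run has three stages.

1. At time $0$ all oracles are evaluated at $x_0$, as in the standard initialization of [6, footnote 2]. Each then receives $x_0$ as its first request.
2. At time $t=1,\dots,K$, oracle $i_t$ answers its pending request and receives a new one. We write $\check f_t$ for the model after this answer.
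3. The pending requests are answered for free, and $k$ *rounds* follow. In a round the master sends one point to each oracle and receives all the answers. The round is *coordinated* if these points coincide. The master then outputs a point of $X$.

A method is *uninformed* if it is given $X,x_0,m,K,k$ but not $\Lambda$. General rounds can simulate any asynchronous method during $k+1$ further cyclic sweeps through the oracles.

**2.2. A measure of the schedule.** The answer times of oracle $i$ cut $\{1,\dots,K\}$ into consecutive intervals $I^i_1,I^i_2,\dots$. Each of them, except possibly the last, ends at an answer time. Define

$$V=V(\sigma,\Lambda):=D\min_\nu\sum_i\Lambda^i\sum_r\nu(I^i_r)^{3/2},\tag{4}$$

where $\nu$ ranges over probability measures on $\{1,\dots,K\}$. Since there are at most $K$ intervals per oracle,

$$DL/\sqrt K\le V\le DL.\tag{5}$$

Taking $\nu$ uniform on an interval $A$ gives

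$$V\le D\sum_i\Lambda^i\sqrt{\max_r|I^i_r\cap A|/|A|}.\tag{6}$$

In particular, if oracle $i$ gives $N_i\ge1$ regularly spaced answers for each $i$, then $V=O(D\sum_i\Lambda^i/\sqrt{N_i})$.

For $t\in I^i_r$ and $Q\ge1$, define the *window* $W^i_Q(t)=I^i_{r-Q}\cup\dots\cup I^i_r$, omitting indices below $1$. If this window does not contain $1$, then by time $t$ oracle $i$ has answered $Q$ consecutive requests sent at times $s\ge1$ with $(s,t]\subset W^i_Q(t)$.

**Lemma 1** (A time with light windows). *If $\mu$ is a nonnegative measure on $\{1,\dots,K\}$ of mass at most $M$, with $M>0$, then some $t$ satisfies*

$$\sum_i\Lambda^i\sqrt{\mu(W^i_Q(t))}\le4\sqrt{(Q+1)M}\;V/D.$$

*Proof.* Let $\nu$ attain (4). We use the covering argument of the Hardy–Littlewood maximal inequality. Call $t$ bad if it lies in an interval $I$ with $\mu(I)>4M\nu(I)$. A minimal cover of the bad times by such intervals covers no time more than twice. Hence the bad times have $\nu$-measure at most $1/2$. At all other times, $\mu(W^i_Q(t))\le4M\nu(W^i_Q(t))$ for every $i$.

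Fix $i$ and put $v_r=\nu(I^i_r)$. By the inequalities of Hölder and Minkowski,

$$\sum_t\nu_t\sqrt{\nu(W^i_Q(t))}=\sum_rv_r(v_{r-Q}+\dots+v_r)^{1/2}\le\sqrt{Q+1}\sum_rv_r^{3/2}.$$

Multiply by $\Lambda^i$, sum over $i$, and average over the times that are not bad. □

**2.3. The method with known bounds.** We recall AU, with zero tolerance and no linearization discarded. It has a parameter $\alpha\in(0,1)$, bounds $f^{\rm low}$ and $f^{\rm up}$, and the gap $\Delta=f^{\rm up}-f^{\rm low}$. It also keeps a center $\hat x$ and a reference gap $\hat\Delta$, initially infinite. After the answer at time $t$ it proceeds as follows.

- If $\Delta\le\alpha\hat\Delta$, it moves $\hat x$ to its best point and sets $\hat\Delta=\Delta$. The iteration is then *critical*.
- It sets $f^{\rm lev}=f^{\rm up}-\alpha\Delta$. If $\{x\in X:\check f_t(x)\le f^{\rm lev}\}$ is empty, it sets $f^{\rm low}=f^{\rm lev}$ and returns to the previous step. Otherwise it sends the projection $x_t$ of $\hat x$ onto this set.
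- It replaces $f^{\rm up}$ by the following quantity, if smaller:

$$f^{\rm lev}+\sum_i\Big(\Lambda^i\|x_t-x_{a_i(t)}\|-\langle g^i,x_t-x_{a_i(t)}\rangle\Big).\tag{7}$$

Here $a_i(t)$ is the time at which the last answered request of oracle $i$ was sent, and $g^i$ is the returned subgradient. We take $a_i(t)=0$ before the first answer. Note that $(a_i(t),t]\subset W^i_1(t)$.

Initially $f^{\rm up}=f(x_0)$, and $f^{\rm low}$ is any valid lower bound with $\Delta\le DL/\alpha$. The standard choice $\min_X\check f_0$ qualifies.

**Proposition 1** (Worst-case gap of AU). *The gap $\Delta_*$ of AU after time $K$ is at most $C_\alpha V$, where $C_\alpha$ depends only on $\alpha$. Conversely, for all $\sigma$, $D$ and $\Lambda$ with positive entries, there are an instance and an initial lower bound as above for which $\Delta_*\ge V/14$.*

*Proof. Upper bound.* We may assume $\Delta_*>0$. Let $\Delta_t$ and $\hat\Delta_t$ be the values when $x_t$ is computed, so that $\alpha\hat\Delta_t<\Delta_t\le\hat\Delta_t$. Split the iterations into cycles, each starting at a critical iteration. An empty level set triggers a critical step, so within a cycle the center is fixed and the level sets are nested. For $s<t$ in one cycle, the projection inequality gives

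$$\|x_t-x_s\|^2\le\|x_t-\hat x\|^2-\|x_s-\hat x\|^2.\tag{8}$$

Call $t$ productive if $\sum_i\Lambda^i\|x_t-x_{a_i(t)}\|\le\alpha\Delta_t/4$. By (7), the gap is then multiplied by at most $1-\alpha/2$. The number of productive iterations in a cycle is thus bounded by some $p_\alpha$.

Put $b_t=D^2$ if $t$ is critical or productive, and $b_t=\|x_t-\hat x\|^2-\|x_{t-1}-\hat x\|^2$ otherwise. The measure $\mu_t=(\Delta_*/\hat\Delta_t)^2b_t$ has mass at most $(p_\alpha+2)D^2/(1-\alpha^2)$.

If $t$ is productive, then $\sum_i\Lambda^i\sqrt{\mu(W^i_1(t))}\ge DL\Delta_*/\hat\Delta_t\ge\alpha\Delta_*$. For any $t$ we have

$$\mu(W^i_1(t))\ge(\Delta_*/\hat\Delta_t)^2\|x_t-x_{a_i(t)}\|^2.$$

This follows from (8) if $a_i(t)$ lies in the cycle of $t$, and from the mass at the critical iteration otherwise. So the same sum is at least $\alpha^2\Delta_*/4$ at every time. Lemma 1 concludes.

*Lower bound.* By scaling, take $D=\sqrt5$. The function

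$$\Psi(\mu,\nu)=\sum_t\nu_t\sum_i\Lambda^i\sqrt{\mu((a_i(t),t])}$$

of two probability measures is concave in $\mu$ and linear in $\nu$. For $t\in I^i_r$, the interval $(a_i(t),t]$ contains $I^i_r\cap[1,t]$. Comparison with $\int\sqrt s\,ds$ gives $\Psi(\nu,\nu)\ge2V/(3D)$. By the minimax theorem, some $\mu$ makes the inner sum at least $2V/(3D)$ for every $t$.

Let $F$ be the set of times that are not the first answer of an oracle. Move half of each mass outside $F$ to the nearest time of $F$ on each side, discarding it if there is none. An interval $(a_i(t),t]$ with $a_i(t)\ge1$ meets $F$, so it keeps at least half of its mass. After a small perturbation we obtain a measure $\mu$ of mass at most $1$, with support $F$, such that

$$\sum_i\Lambda^i\chi_i(t)\ge V/(3D)\quad\text{for all }t,$$

where $\chi_i(t)=1$ if $a_i(t)=0$ and $\chi_i(t)=\sqrt{\mu((a_i(t),t])}$ otherwise.

Let $X$ be the product of $[0,1]$ and the unit ball of $\mathbb R^K$. Take $x_0=0$, $\theta=V/(6DL)$ and

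$$f^i(u,w)=\theta\Lambda^i(1-u)+\max\Big\{0,\max_{t\in F,\ i_t=i}\kappa_t\big(\sqrt{\mu_t}-w_t-2(1-u)\big)\Big\}.$$

Choose $\kappa_t>0$ so that $\kappa_t\sqrt{\mu_t}$ decreases strictly on $F$, and so small that all subgradients of $f^i$ have norm at most $\Lambda^i/2$. Then $f_\star=0$ and $f(x_0)=V/(6D)$.

Start with $f^{\rm low}=(1-1/\alpha)f(x_0)$, so that the level is $0$. By induction, the answer at $t\in F$ reveals the piece indexed by $t$, and $x_t=(1,w)$ with $w_s=\sqrt{\mu_s}$ for $s\le t$ and $w_s=0$ for $s>t$. Indeed, (7) is then at least $\frac12\sum_i\Lambda^i\chi_i(t)\ge f(x_0)$, so the bounds and the level never change. The gap remains $V/(6\alpha D)\ge V/14$. □

We can now define the price. For each kind of rounds,

$$P_k(K):=\inf\ \sup\ \frac{f(\text{output})-f_\star}{V(\sigma,\Lambda)}.$$

The infimum is over deterministic uninformed methods. The supremum is over all instances of (1), all their Lipschitz bounds $\Lambda$, and all schedules of length $K$. From now on $J$ is as in Section 1.4, and $\rho:=K^{1/(2J)}$. By induction, $2^k\le J_k<2^{2^k}$.

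## 3. Lower bound for uninformed methods

Some oracles of our instances force the method to enter new regions. Others appear to be identically zero, and they stall one after another. The method must find out how far it can go without being contradicted by a stalled oracle.

**3.1. The instances.** We may assume $K>J$, since otherwise the lower bound in (2) is negative. Set

$$\eta_r=9\cdot72^{-2^{k-r}}\quad(0\le r\le k),\qquad B_0=1,\qquad B_{r+1}=2B_r/\sqrt{\eta_r}.$$

Then $\eta_{r+1}=3\sqrt{\eta_r}$, $\eta_k=1/8$, and $B:=B_k\le72^{2^k-1}$.

Let $n_0=\lceil2KJ/\eta_0\rceil$ and $\Sigma=\{w\in\mathbb R_+^{n_0}:\sum_lw_l\le1\}$. Take $X=[0,1]\times\Sigma^J$, with points $x=(u,w^1,\dots,w^J)$ and $x_0=0$. Its diameter is at most $2J$. For hidden indices $q_1,\dots,q_J$, put

$$\xi_j(x)=w^j_{q_j},\qquad T_p(x)=\max_{j\ge p}\xi_j(x).$$

On $X$ these functions take values in $[0,1]$. There are $2J$ oracles.

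- The *drivers* are $d_j=\rho^{1-j}\max\{2-2u,\,1-\xi_j\}$, for $1\le j\le J$, with Lipschitz bounds $2\rho^{1-j}$.
- The *guards* are $\gamma_c$, for $0\le c<J$. Each is either zero, with Lipschitz bound $0$, or a positive multiple of $\max\{0,T_p-\eta-\lambda\}$. Here $p>c$, $\eta>0$, and $\lambda$ is a nonnegative linear combination of the $\xi_j$. A guard returns the zero subgradient wherever its value is zero.

Split time into consecutive phases $0,\dots,J$, each of length at least $\lfloor K/(J+1)\rfloor\ge K/(4J)$. In phase $c$, the $J$ oracles $d_1,\dots,d_c,\gamma_c,\dots,\gamma_{J-1}$ answer cyclically.

**Lemma 2** (Value and benchmark). *Let $0\le c\le J$. Suppose that all guards of index below $c$ are zero, and that the Lipschitz bounds of the guards sum to $L_g$. Then*

$$f_\star\le J\rho^{-c},\qquad V\le2JD\big(\rho^{-c}+(2J+L_g)\rho^{-J}\big).$$

*Proof.* Take $u=1$, $\xi_j=1$ for $j\le c$, and $w^j=0$ for $j>c$. At this point only the drivers of index above $c$ are nonzero, and each is at most $\rho^{-c}$.

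For $V$, apply (6) to phase $c$. For an oracle active in that phase, the square root is at most $2J/\sqrt K=2J\rho^{-J}$. The inactive oracles have total Lipschitz bound at most $2J\rho^{-c}$. □

**Lemma 3** (Hidden indices). *Run a deterministic method with all guards zero and with independent uniform indices $q_j$. With probability at least $1/2$, every point $z$ sent to any guard $c$ up to time $K$ satisfies $T_{c+1}(z)\le\eta_0$.*

*Proof.* The answer of $d_j$ at $x_0$ does not depend on $q_j$. Hence a point $z$ sent before phase $j$ is independent of $q_j$. Since $z\in X$, we have $\xi_j(z)>\eta_0$ with probability at most $1/(n_0\eta_0)$. Guard $c$ receives points only before phase $c+1$. A union bound over at most $KJ$ pairs $(z,j)$ concludes. □

**3.2. Resisting the rounds.** The recursion for $J_k$ comes from the following fact.

**Lemma 4** (Selection). *Let $N\ge1$, and let $\varphi:\{0,\dots,R-1\}\to\{0,\dots,R\}$ satisfy $\varphi(s)\ge s$. Suppose that either $R=N(N+3)/2$, or $R=2N$ and $\varphi(s)=\max\{s,e\}$ for some $e$. Then there are $0\le s_0<\dots<s_N\le R$ such that, for each $l<N$,*

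$$\varphi(s_l)<s_{l+1}\qquad\text{or}\qquad\varphi(s_l)>s_N.$$

*Proof.* In the second case, take $s_l=l$ if $e>N$, and $s_l=N+l$ otherwise.

In the first case, start with $a_0=0$. For $l=0,\dots,N-1$, let $e_l=\min_{a_l\le s<R}\varphi(s)$.

- If $e_l>a_l+N-l$, take $s_l,\dots,s_N$ equal to $a_l,\dots,a_l+N-l$ and stop. At these indices $\varphi\ge e_l>s_N$.
- Otherwise let $s_l$ attain the minimum, and put $a_{l+1}=e_l+1$. Then $s_l\le\varphi(s_l)<a_{l+1}\le a_l+N-l+1$.

Since $\sum_{l<N}(N-l+1)=R$, we have $a_l<R$ for $l<N$, and $a_N\le R$. If the process does not stop, take $s_N=a_N$. □

**Theorem 1** (Lower bound). *For $K\ge2$, $k\ge0$ and either kind of rounds,*

$$P_k(K)\ge2^{-19\cdot2^k}K^{1/(2J)}-1.$$

*This holds already with $2J$ oracles and one schedule known to the method.*

*Proof.* Fix a deterministic method and indices $q_j$ with the property in Lemma 3. All guards answer zero until the rounds start. To *activate* a guard is to fix it as a nonzero function consistent with its past answers. Guards that are never activated are zero.

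*The invariant.* After $r$ rounds, let $R=J_{k-r}$ for general rounds and $R=2^{k-r}$ for coordinated ones. We maintain indices $0\le p_0<\dots<p_R\le J$. At most $r$ guards have been activated, each with index at least $p_R$ and Lipschitz bound $B$. Their sum is denoted by $G$. For each $s<R$ we maintain a nonnegative combination $\lambda_s$ of the $\xi_j$, whose coefficients sum to at most $B_r-1$, such that

$$T_{p_{s+1}}(z)\le\eta_r+\lambda_s(z)\quad\text{for every }z\text{ sent so far to guard }p_s,\tag{9}$$

$$\lambda_s\le\eta_r+B_rG\quad\text{on }X.\tag{10}$$

By (9), guard $p_s$ can be activated as any positive multiple of

$$\psi_s:=\max\{0,\ T_{p_{s+1}}-\eta_r-\lambda_s\}.$$

The function $\psi_s$ has Lipschitz bound $B_r\le B$. Initially the invariant holds with $p_s=s$ and $\lambda_s=0$.

*One round.* Write $\eta=\eta_r$, and let $z_s$ be the point now sent to guard $p_s$. Let $\varphi(s)$ be the largest $s'\in\{s+1,\dots,R\}$ with $T_{p_{s'}}(z_s)>\sqrt\eta$, and $\varphi(s)=s$ if there is none. In a coordinated round, $\varphi$ has the form $\max\{s,e\}$.

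Take $s_0,\dots,s_N$ from Lemma 4, and let the new indices be $p'_l=p_{s_l}$. If $s_N<R$, activate guard $p_{s_N}$ as $\psi_{s_N}$. Let $G'$ be the new sum of activated guards. Answer the round with the current functions.

Fix $l<N$. For points sent earlier, (9) persists, because $T_p$ is nonincreasing in $p$ and $\lambda_{s_l}$ will not decrease. For the new point there are two cases.

- If $\varphi(s_l)<s_{l+1}$, then $T_{p'_{l+1}}(z_{s_l})\le\sqrt\eta\le\eta_{r+1}$. We keep $\lambda'_l=\lambda_{s_l}$.
- If $\varphi(s_l)>s_N$, then $s_N<R$, and $\xi_j(z_{s_l})>\sqrt\eta$ for some $j\ge p_{s_N+1}$. We put $\lambda'_l=\lambda_{s_l}+\xi_j/\sqrt\eta$. Then $\lambda'_l(z_{s_l})\ge1$, which gives (9).

In the second case, on $X$,

$$\xi_j\le T_{p_{s_N+1}}\le\eta+\lambda_{s_N}+\psi_{s_N}\le2\eta+B_rG'.$$

Hence $\lambda'_l\le3\sqrt\eta+2B_rG'/\sqrt\eta$, which is (10) for $r+1$. The coefficients sum to at most $B_r-1+1/\sqrt\eta\le B_{r+1}-1$. The invariant is preserved.

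*The output.* After $k$ rounds, $R=1$ and $\eta_k=1/8$. Let $x$ be the output. All components are nonnegative on $X$.

If $T_{p_1}(x)\le1/2$, then $d_{p_1}(x)\ge\rho^{1-p_1}/2$. If $G(x)\ge1/(8B)$, then $G(x)\ge\rho^{1-p_1}/(8B)$, since $p_1\ge1$. In either case put $c=p_1$.

Otherwise (10) gives $\lambda_0(x)\le1/4$, and so $\psi_0(x)\ge1/8$. Put $c=p_0$ and activate guard $c$ as $\rho^{1-c}\psi_0$.

In all cases $f(x)\ge\rho^{1-c}/(8B)$, the guards of index below $c$ are zero, and $L_g\le kB+\rho^{1-c}B$. Put $A=72^{2^k}$, so that $8B\le A$ and $16J^3(k+1)\le A$. Lemma 2 gives

$$f(x)-f_\star\ge(\rho/A-J)\rho^{-c},\qquad V\le16J^3(k+1)B\rho^{-c}\le A^2\rho^{-c}.$$

The ratio is at least $\rho/A^3-1$. Finally, $72^3<2^{19}$. □

**Remark 1** (Randomized methods). The guards built above are described by lists of indices, from a family whose size $M_k$ depends only on $k$. Draw the $q_j$ and a member of this family uniformly and independently. For each random seed of the method, the ratio of Theorem 1 is reached with probability at least $1/(2M_k)$. For fixed $k$, the exponent $1/(2J)$ therefore also bounds the expected error of randomized methods from below.

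## 4. An uninformed method with the optimal exponent

During the asynchronous stage, the method prepares one candidate for each scale of accuracy. The candidates at attainable scales will be accurate, and already evaluated by all oracles except a set of small total Lipschitz bound. The rounds then search for the right scale.

**4.1. The asynchronous stage.** Let $h=\lceil\log_2K\rceil$ and $\ell_t=\min_X\check f_t$. Define the *scales*

$$\theta_a=2^{-a}\big(f(x_0)-\ell_0\big)\qquad(0\le a\le h).$$

We have $\theta_0\le DL$. We assume $\theta_0>0$, as otherwise $x_0$ is optimal.

A *block of rank $s$* is an interval $(b2^s,(b+1)2^s]$ of $\{1,\dots,2^h\}$. After time $K$ the model is frozen, and the remaining times up to $2^h$ are processed without communication.

> **Algorithm 1** (Level tournaments). At time $t$, update the model. Then, for each scale $a$:
>
> 1. Let $z^a_t$ be the projection of $x_0$ onto $\{x\in X:\check f_t(x)\le\theta_a\lceil\ell_t/\theta_a\rceil\}$. It is the *champion* of the block $\{t\}$.
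> 2. For $s=0,1,\dots$, if a block of rank $s+1$ ends at $t$, let $y$ be the champion of its first half. The champion of the block is $y$ if $\check f_t(y)\le\ell_t+(s+2)\theta_a$, and the champion of its second half otherwise.
>
> Scale $a$ has $h+1$ *registers*. One holds $z^a_t$. For $0\le s<h$, register $(a,s)$ holds the champion of the latest block of rank $s$ that ended strictly before $t$, or $x_0$ if there is none. At time $0$ all registers hold $x_0$.
>
> Each oracle cycles through the $Q=(h+1)^2$ registers. Send to oracle $i_t$ the current content of its next register.
>
> The *candidate* $y^a$ is the champion of $\{1,\dots,2^h\}$ at scale $a$.

The algorithm uses neither $\Lambda$ nor the future of the schedule. For the analysis, put $\delta=33QV$ and $\ell=\ell_K\le f_\star$.

**Proposition 2** (Candidates). *There is a set $S$ of oracles with $2D\sum_{i\notin S}\Lambda^i\le\delta$ and the following property. Whenever $\theta_a\ge\delta$, every oracle of $S$ has evaluated $y^a$ by time $K$, and*

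$$f(y^a)\le\ell+(h+2)\theta_a.$$

*Proof. Step 1: the registers move little.* Let $\tau_a$ be the first $t\in\{1,\dots,K\}$ with $f_\star-\ell_t\le4\theta_a$, if there is one. In particular $\tau_0=1$. Consider a register of scale $a$, with content $p_t$. For $t\ge\tau_a$ put

$$\omega(t)=\max_{\tau_a\le t_0<\dots<t_q\le t}\ \sum_{l=1}^q\|p_{t_l}-p_{t_{l-1}}\|^2.$$

From $\tau_a$ on, the level of scale $a$ is nondecreasing and takes at most five values. While it is constant, the level sets are nested and (8) applies. Thus $\omega\le5D^2+4D^2$ for the register holding $z^a_t$.

For any other register, the successive contents from time $\tau_a$ on, apart from the first two, are points $z^a_{t'}$ with increasing times $t'\ge\tau_a$. So $\omega\le11D^2$ in all cases.

Put mass $D^2$ at $\tau_a$, and mass $\omega(t)-\omega(t-1)$ at each later $t\le K$. Let $\mu$ be the sum of these measures over all registers for which $\tau_a$ exists. Its mass is at most $12QD^2$, and

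$$\|p_t-p_{t'}\|^2\le\mu((t',t])\qquad(0\le t'<t,\ \ t\ge\tau_a).\tag{11}$$

*Step 2: quiet times.* Call $t\le K$ *quiet* if $2\sum_i\Lambda^i\sqrt{\mu(W^i_Q(t))}\le\delta$. Since $Q\ge4$, we have $8\sqrt{13Q(Q+1)}\le33Q$. By Lemma 1, a quiet time exists, even if extra mass $QD^2$ is added to $\mu$.

By time $t$, oracle $i$ has evaluated the content of any given register at some time $t'$ with $(t',t]\subset W^i_Q(t)$. We take $t'=0$ if the window contains $1$. By (3) and (11), at a quiet time $t\ge\tau_a$ every register of scale $a$ satisfies

$$f(p_t)\le\check f_t(p_t)+\delta.\tag{12}$$

Let $t^*$ be the first quiet time. We claim that, whenever $\theta_a\ge\delta$,

$$\tau_a\le t^*\qquad\text{and}\qquad f(z^a_{t^*})\le\ell_{t^*}+2\theta_a.\tag{13}$$

The first inequality implies the second by (12). The second gives $f_\star-\ell_{t^*}\le4\theta_{a+1}$, which is the first inequality for $a+1$. The claim follows by induction from $\tau_0=1$.

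*Step 3: the tournament keeps an accurate point.* Fix $a$ with $\theta_a\ge\delta$. Let $C_s$ be the block of rank $s$ containing $t^*$, let $e_s$ be its last time, and let $c_s$ be its champion. We show that

$$f(c_s)\le\ell_{e_s}+(s+2)\theta_a.$$

For $s=0$ this is (13). If $C_s$ is the first half of $C_{s+1}$, then $c_s$ passes the test of Algorithm 1, so $c_{s+1}=c_s$.

If $C_s$ is the second half, then either $c_{s+1}=c_s$, or $c_{s+1}$ is the champion of the first half and has passed the test. In the latter case it was in register $(a,s)$ at time $t^*$, and (12) gives

$$f(c_{s+1})\le\check f_{t^*}(c_{s+1})+\delta\le\check f_{e_{s+1}}(c_{s+1})+\theta_a\le\ell_{e_{s+1}}+(s+3)\theta_a.$$

Taking $s=h$ proves the bound on $f(y^a)$.

*Step 4: most oracles have evaluated it.* Mark $t^*$ and those of the times $e_0+1,\dots,e_{h-1}+1$ that are at most $K$. These marks do not depend on $a$. Add mass $D^2$ at each mark, and let $t^\circ$ be quiet for the enlarged measure. It is also quiet for $\mu$, so $t^\circ\ge t^*$.

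Let $S$ be the set of oracles whose window $W^i_Q(t^\circ)$ contains no mark. Quietness gives $2D\sum_{i\notin S}\Lambda^i\le\delta$.

Let $i\in S$. Then $t^\circ>t^*=e_0$, so $e_s<t^\circ\le e_{s+1}$ for some $s<h$. The window of $i$ avoids the mark $e_s+1$. Hence oracle $i$ has evaluated the content of every register at some time of $[e_s+1,t^\circ]$, an interval contained in the second half of $C_{s+1}$.

Throughout that interval, register $(a,s)$ holds $c_s$. For each $s'>s$ such that $C_{s'}$ is the second half of $C_{s'+1}$, register $(a,s')$ holds the champion of the first half. By Step 3, $y^a=c_h$ is one of these points. □

By (3), any point $y$ evaluated by all of $S$ satisfies, for the current model,

$$f(y)\le\check f(y)+\delta.\tag{14}$$

**4.2. The final rounds.** A *shortlist* of length $q$ consists of points $y_0,\dots,y_{q-1}$ and thresholds $\beta_1\ge\dots\ge\beta_{q-1}$, where $y_0$ has been evaluated by all oracles. For $\Gamma\ge\delta$, it is *$\Gamma$-valid* if some index $\pi$, called the pivot, has these two properties:

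- **(V1)** For $1\le j\le\pi$, all oracles of $S$ have evaluated $y_j$, and $\max\{\delta,f(y_j)-\ell\}\le\beta_j$.
- **(V2)** We have $f(y_\pi)-\ell\le\Gamma$, and $\beta_j\le\Gamma$ for $j>\pi$.

The method knows none of $S$, $\delta$, $\Gamma$ and $\pi$.

**Lemma 5** (One round). *A $\Gamma$-valid shortlist can be turned into a $2\Gamma$-valid shortlist of length $N$. One coordinated round suffices if its length is $2N$, and one general round suffices if its length is $N(N+3)/2$.*

*Proof. Coordinated round.* Evaluate $y_N$. If $f(y_N)-\ell>\beta_N$, then $\pi<N$, and we keep the first half of the list. Otherwise we keep the second half. The pivot is then $y_\pi$ if $\pi\ge N$, and $y_N$ if not.

*General round.* Define *markers* by $j_1=N$ and $j_b=j_{b-1}+N-b+2$ for $2\le b\le N$. Then $j_N$ is the last index of the list. Send to each oracle the first of $y_{j_1},\dots,y_{j_N}$ that it has not yet evaluated, or $x_0$ if there is none.

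Afterwards, all oracles have evaluated $y_{j_1}$. Let $b^*$ be the first $b$ with $j_b\ge\pi$. By (V1), the oracles of $S$ had already evaluated the earlier markers. So they have now all evaluated $y_{j_{b^*}}$.

Say that $b$ *fails* if $\check f(y_{j_b})-\ell>\beta_{j_b}$ for the updated model. By (V1), this implies $j_b>\pi$, and hence $b\ge b^*$. Let $b_0$ be the first failure, or $N+1$ if there is none.

If $b_0=1$, keep $y_0,\dots,y_{N-1}$ with the same thresholds and pivot.

Otherwise keep $y_{j_1},\dots,y_{j_{b_0-1}}$. If $b_0\le N$, append the $N-b_0+1$ points strictly between the markers $j_{b_0-1}$ and $j_{b_0}$. The new list has length $N$. Give each entry after the first the threshold $2\beta_{j'+1}$, where $j'$ is the old index of the entry preceding it. These thresholds are nonincreasing, and each is at least the entry's old threshold.

If $b_0=b^*$, then $j_{b_0-1}<\pi<j_{b_0}$. So $y_\pi$ is kept, and it remains the pivot.

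If $b_0>b^*$, take $y_{j_{b^*}}$ as the pivot. Since $b^*$ did not fail, (14) gives

$$f(y_{j_{b^*}})-\ell\le\beta_{j_{b^*}}+\delta.$$

The left side is at most $\Gamma$ if $j_{b^*}=\pi$, and at most $2\Gamma$ otherwise. If $b^*\ge2$, then $j_{b^*-1}+1\le\pi$, so $\delta\le\beta_{j_{b^*-1}+1}$. The right side is then at most the new threshold of the pivot, as (V1) requires.

In both cases, the entries before the pivot have old index below $\pi$ and still satisfy (V1). The entries after it have thresholds $2\beta_j$ with $j>\pi$, which are at most $2\Gamma$. □

**Theorem 2** (Upper bound). *For $K\ge2$, $k\ge0$ and either kind of rounds, a deterministic uninformed method has the following guarantee on every instance and schedule. It returns a point $y$ evaluated by all oracles and a bound $\ell\le f_\star$ such that*

$$f(y)-\ell\le99\cdot2^k\big(\lceil\log_2K\rceil+2\big)^3K^{1/(2J)}\,V(\sigma,\Lambda).$$

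*Proof.* Run Algorithm 1, and put $a_j=\lfloor jh/(2J)\rfloor$ for $0\le j\le J$. Form the shortlist with $y_0=x_0$ and

$$y_j=y^{a_j},\qquad\beta_j=(h+2)\theta_{a_j}\qquad(1\le j<J).$$

Let $\pi$ be the largest $j\in\{1,\dots,J-1\}$ with $\theta_{a_j}\ge\delta$, or $0$ if there is none. By (5), $\theta_{a_J}\le\sqrt{2/K}\,DL\le\delta$. Hence $\theta_{a_{\pi+1}}\le\delta$ in all cases, and

$$\theta_{a_\pi}\le2^{1+h/(2J)}\delta\le3\rho\delta.$$

By Proposition 2 and the inequality $f(x_0)-\ell\le\theta_0$, the shortlist is $\Gamma$-valid with $\Gamma=3(h+2)\rho\delta$.

Apply Lemma 5 in each of the $k$ rounds. One point $y$ remains. It has been evaluated by all oracles, and $f(y)-\ell\le2^k\Gamma$. Substituting $\delta=33(h+1)^2V$ ends the proof. □

## 5. How scarce coordination can be

Theorems 1 and 2 together prove (2). We now read (2) as a bound on the number of rounds.

**Corollary 1** (Number of rounds). *Fix $c\ge5$, and let $k(K)$ be the least $k$ with $P_k(K)\le(\log_2K)^c$. As $K\to\infty$, coordinated rounds give*

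$$\tfrac12\log_2\log_2K-O(1)\le k(K)\le\log_2\log_2K+O(1),$$

*and general rounds give*

$$k(K)=\log_2\log_2\log_2K+O(1).$$

*Proof.* For the least $k$ with $J\ge h$, Theorem 2 gives a price $O(\log^4K)$. For general rounds, $u_k=(J_k+1)/2$ satisfies $u_1=3/2$ and $u_{k+1}\ge u_k^2$. Thus $J_k\ge(3/2)^{2^{k-1}}$ for $k\ge1$. Both upper bounds follow.

Conversely, by Theorem 1, a price at most $(\log_2K)^c$ requires

$$\frac{\log_2K}{2J}\le19\cdot2^k+c\log_2\log_2K+1.$$

For large $K$, this fails if $J=2^k\le\frac1{10}\sqrt{\log_2K}$. Since $J_k<2^{2^k}$, it also fails for general rounds if $2^k\le\frac12\log_2\log_2K$. □

**Remark 2** (Comparison with AC). Take $X=[0,1]$, $x_0=1$, $f^1(x)=x$, $f^2=0$ and $f^{\rm low}=0$. Let only oracle 1 answer up to time $K$, so that $V=K^{-1/2}$ for $\Lambda=(1,0)$. The algorithm AC lowers $f^{\rm up}$ only when a coordination is complete, and each of its iterates here equals the current level $(1-\alpha)f^{\rm up}$. After $k$ rounds, the ratio for its best point is therefore at least $(1-\alpha)^{k+1}\sqrt K$. So AC needs $\Omega(\log K)$ rounds to reach a polylogarithmic price.

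**Remark 3** (Prescribed tolerance). The polynomial price comes from not knowing which accuracy the schedule allows. Suppose that a tolerance $\varepsilon\ge66(h+2)^3V$ is given, and let $a$ be the least index with $(h+2)\theta_a\le\varepsilon$. If $a=0$, then $x_0$ is already certified. Otherwise $\theta_a\ge\delta$, and by Proposition 2 one coordinated round at $y^a$ certifies the accuracy $\varepsilon$.

We have not determined the exact logarithmic factor in (2), nor the price when the dimension or the number of oracles is held fixed.
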